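\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{lmodern}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Example}[theorem]{Example}

\titleformat{\section}{\large\bfseries}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalsize\bfseries}{\thesubsection.}{0.5em}{}

\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{titlepage}
\centering
\vspace*{1.5cm}
{\huge\bfseries The Sharp Stagnation Level in Greedy Sparse Learning\par}
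\vfill
\end{titlepage}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
With step sizes $m^{-\alpha}$, $\alpha>1$, the Power--Relaxed Greedy Algorithm can stop short of a realizable target. For a two-atom model, Bern\'a proved that the residual stays above a multiple of $P_\alpha=\prod_{k\ge2}(1-k^{-\alpha})$. We determine how large this floor can be when the dictionary also contains features that the target does not use. For the same target $y$, and for every other target of atomic norm one over a finite dictionary except the atoms themselves, the largest floor is
\[
(1+o(1))\,\sqrt{1-\|y\|^2}\,\Bigl(\frac{\pi}{8(\alpha-1)}\Bigr)^{1/4}P_\alpha^{(1+\log2)/2}
\qquad(\alpha\downarrow1).
\]
This exceeds $P_\alpha$ by a factor exponential in $1/(\alpha-1)$. The exponent $(1+\log 2)/2=0.846\ldots$ already occurs in $\R^3$ with a bounded number of atoms, whereas in the plane the floor never exceeds $2P_\alpha$. For the two-atom dictionary itself we compute the limiting residual exactly, in closed form when $1<\alpha\le2$.
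\end{abstract}

\tableofcontents
\vspace{1em}

\section{Introduction}

A greedy method approximates a target by repeatedly adding the atom of a dictionary that correlates best with the present error. Matching pursuit \cite{MZ} is the basic example. In the relaxed methods of Jones \cite{Jones}, Barron \cite{Barron}, and DeVore and Temlyakov \cite{DT}, the new atom enters through a convex combination, as it does in the Frank--Wolfe algorithm \cite{Jaggi}. The Relaxed Greedy Algorithm of \cite{DT} gives the $m$th atom the weight $1/m$. Garc\'ia \cite{Garcia} replaced this weight by $m^{-\alpha}$ and proved convergence on the convex hull of the dictionary for $\alpha\le1$. Bern\'a and Garc\'ia \cite{BG} showed that convergence can fail for each $\alpha>1$.

We first fix the definitions. A \emph{dictionary} is a symmetric set $\D$ of unit vectors in a real Hilbert space. Its \emph{atomic norm} $\|\cdot\|_{\mathcal A}$ is the Minkowski functional of $\conv\D$.

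\medskip
\noindent\textbf{Power--Relaxed Greedy Algorithm (PRGA, \cite{Garcia}).}
Given a target $y$, put $\lambda_m=m^{-\alpha}$, $f_0=0$ and $r_m=y-f_m$. At step $m$, let $g_m$ maximize $\ip{r_{m-1}}{g}$ over $g\in\D$, and set
\[
f_1=\ip{y}{g_1}g_1,\qquad f_m=(1-\lambda_m)f_{m-1}+\lambda_mg_m\quad(m\ge2).
\]
Any sequence produced in this way, with ties broken arbitrarily, is called a \emph{run}.

\medskip
Throughout the paper $\alpha>1$. Since $\|r_m-r_{m-1}\|\le2\lambda_m$ for $m\ge2$, every run has a limiting residual $r_\infty$.

Our starting point is the sparse regression model of Bern\'a \cite{Berna}:
\begin{equation}\label{eq:model}
\D_0=\{\pm x_1,\pm x_2\},\qquad \mu=\ip{x_1}{x_2}\in(-1,1),\qquad y=(1-b)x_1+bx_2,\quad 0<b<\tfrac12 .
\end{equation}
For $\mu\ge0$, the main theorem of that paper \cite[Theorem 2.1]{Berna} states that
\begin{equation}\label{eq:berna}
\inf_{m\ge1}\|r_m\|\ \ge\ \Lambda_\alpha:=b(1-\mu)\sqrt{\frac{1+\mu}{2}}\;P_\alpha,
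\qquad P_\alpha=\prod_{k=2}^\infty(1-k^{-\alpha}).
\end{equation}
The case $\mu=0$ is in \cite{BG}. The experiments in \cite{Berna} lie close to this bound, which suggests that $P_\alpha$ is the natural scale of stagnation. In sparse learning, however, the dictionary contains many features besides those that make up the target. This raises the question of how high the floor can be for the same target in a larger dictionary.

We show that the answer is given by a different quantity,
\[
\sigma_\alpha=\Bigl(\sum_{m=1}^\infty m^{-2\alpha}\prod_{k>m}(1-k^{-\alpha})^2\Bigr)^{1/2}.
\]
As $\alpha\downarrow1$, Lemma~\ref{lem:asym} gives
\begin{equation}\label{eq:asym}
P_\alpha\sim e^{-1/(\alpha-1)},\qquad
\sigma_\alpha\sim\Bigl(\frac{\pi}{8(\alpha-1)}\Bigr)^{1/4}P_\alpha^{\theta},\qquad
\theta:=\frac{1+\log2}{2}=0.846\ldots
\end{equation}
Our contributions are the following.
\begin{itemize}
\item Over all dictionaries containing $x_1$ and $x_2$, the largest floor for the target \eqref{eq:model} is
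\[
\sqrt{2b(1-b)(1-\mu)}\;\sigma_\alpha+O(P_\alpha).
\]
Theorem~\ref{thm:main} proves this, with matching upper and lower bounds, for targets of any sparsity and with no incoherence assumption.
\item The change of scale happens in dimension three. Planar floors are at most $2P_\alpha$, while boundedly many additional atoms in $\R^3$ raise the floor of \eqref{eq:model} to at least $cP_\alpha^\theta$ (Theorem~\ref{thm:dim}).
\item Without additional atoms, \eqref{eq:berna} can be replaced by an identity (Theorem~\ref{thm:two}).
\end{itemize}

Section~\ref{sec:main} contains these theorems and their proofs. Section~\ref{sec:rel} compares them with work on related algorithms, and Section~\ref{sec:disc} discusses their interpretation and limits. The estimates for the infinite products are in the appendix.

\section{Main theoretical results}\label{sec:main}

We use the standard rescaling that turns an averaging recursion into an additive one (see, for example, \cite[Section 3.2]{Harks2}). For $m\ge1$ let
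\[
Q_m=\prod_{k>m}(1-\lambda_k),\qquad w_m=\lambda_mQ_m,\qquad S_m=\Bigl(\sum_{k\le m}w_k^2\Bigr)^{1/2},\qquad z_m=Q_mr_m .
\]
Then $w_1=P_\alpha$, $Q_m=w_1+\dots+w_m\uparrow1$, $S_m\uparrow\sigma_\alpha\le1$ and $z_m\to r_\infty$. The algorithm becomes
\begin{equation}\label{eq:rec}
z_1=P_\alpha r_1,\qquad z_m=z_{m-1}+w_m(y-g_m)\quad(m\ge2),
\end{equation}
where $g_m$ maximizes the \emph{score} $\ip{z_{m-1}}{g}$. By Lemma~\ref{lem:weights},
\begin{equation}\label{eq:w}
1\le \frac{w_m}{w_{m+1}}\le2^\alpha-1,\qquad S_m^2\ge Q_m\sigma_\alpha^2 .
\end{equation}

We call $(\D_0,y)$ a \emph{sparse model} if $\D_0$ is a finite dictionary and $y$ is a vector of $V=\operatorname{span}\D_0$ with $\|y\|_{\mathcal A}=1$ and $y\notin\D_0$. In that case $0<\|y\|<1$, and there is a supporting vector $\nu\in V$ with
\begin{equation}\label{eq:nu}
\ip{\nu}{y}=1,\qquad |\ip{\nu}{g}|\le1\quad(g\in\D_0).
\end{equation}
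The pair \eqref{eq:model} is a sparse model with $1-\|y\|^2=2b(1-b)(1-\mu)$.

\subsection{The largest floor}

\begin{theorem}\label{thm:main}
Write $\tau=\sqrt{1-\|y\|^2}$.
\begin{enumerate}
\item[(i)] For every dictionary $\D$, every $y\in\overline{\conv}\,\D$ and every $\alpha>1$, each run satisfies
\[
\|r_\infty\|\le\tau\sigma_\alpha+2P_\alpha .
\]
\item[(ii)] Let $(\D_0,y)$ be a sparse model. There are a constant $C$ and a countable dictionary $\D\supset\D_0$ in $V\oplus\ell_2$, both independent of $\alpha$, such that for every $\alpha>1$ each run satisfies
\[
\inf_{m\ge1}\|r_m\|\ge\tau\sigma_\alpha-CP_\alpha .
\]
The added atoms, taken up to sign, are linearly independent modulo $V$. For each $\alpha$, the same bound holds for some finite dictionary between $\D_0$ and $\D$.
\end{enumerate}
Consequently, for a sparse model, the supremum of $\inf_{m\ge1}\|r_m\|$ over all finite dictionaries containing $\D_0$ and all runs is
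\[
\tau\sigma_\alpha+O(P_\alpha)\ \sim\ \tau\Bigl(\frac{\pi}{8(\alpha-1)}\Bigr)^{1/4}P_\alpha^\theta\qquad(\alpha\downarrow1).
\]
\end{theorem}

The independence statement means that no added atom occurs in any finite representation of $y$ by pairwise non-parallel atoms.

\begin{proof}
\textbf{Upper bound.} This is a weighted form of the classical argument of \cite{Jones,Barron,DT}. Put $A_m=\|z_m-w_my\|$. Since $y\in\overline{\conv}\,\D$, we have $\ip{z_{m-1}}{g_m}\ge\ip{z_{m-1}}{y}$. Hence, for $m\ge2$,
\[
A_m^2=\|z_{m-1}-w_mg_m\|^2\le\|z_{m-1}-w_my\|^2+\tau^2w_m^2\le(A_{m-1}+w_{m-1}-w_m)^2+\tau^2w_m^2 .
\]
We claim that $A_m\le\tau S_m+2P_\alpha-w_m$. This holds for $m=1$ because $A_1=P_\alpha\|f_1\|\le P_\alpha$. If it holds for $m-1$, the triangle inequality in $\R^2$ gives
\[
A_m\le\bigl((\tau S_{m-1}+2P_\alpha-w_m)^2+\tau^2w_m^2\bigr)^{1/2}\le\tau S_m+2P_\alpha-w_m .
\]
Letting $m\to\infty$ proves (i).

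\medskip
\noindent\textbf{Lower bound.} We want the increments $y-g_m$ to be almost orthogonal and of length almost $\tau$. Two things stand in the way: the algorithm may prefer the atoms of $\D_0$, and it may undo a step by selecting the opposite atom. We add three auxiliary atoms which, in a bounded number of steps, lead to a state where neither happens.

\smallskip
\noindent\emph{Step 1: the dictionary.}
Let $p,q,e_0,e_1,\dots$ be an orthonormal basis of $\ell_2$. With $\nu$ as in \eqref{eq:nu} and $B>0$, set
\[
n=\nu+Bp,\qquad N=\|n\|^2,\qquad t=\frac1{N+2},\qquad d=t(n+q+e_0),\qquad \kappa=\sqrt{\|y\|^2-t}.
\]
From $\ip ny=1$ we get $t<1/N\le\|y\|^2$. Also $\|d\|^2=\ip dy=t$, so $\|y-d\|=\kappa$. The number $m_0=\max_{g\in\D_0}\ip yg$ satisfies $\|y\|^2\le m_0<\|y\|$; the second inequality holds because $y/\|y\|\notin\D_0$ by \eqref{eq:nu}. Fix $B$ so large that
\begin{equation}\label{eq:B}
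\kappa>m_0,\qquad t\le\kappa\tau/4 .
\end{equation}
Let $\delta_0=\tau t/N\le1/(4N)$. For $0\le\delta\le\delta_0$ put
\[
\beta=\beta(\delta)=\sqrt{1-\|y-\delta n\|^2}=\sqrt{\tau^2+2\delta-N\delta^2}\in[\tau,1].
\]
Choose an even integer $K$ with $N\delta_0^2(K-1)>t$. By the intermediate value theorem we can fix $\delta\in(0,\delta_0)$ such that
\begin{equation}\label{eq:delta}
N\delta\bigl(t+(K-1)\delta\bigr)=\beta t .
\end{equation}
Finally, fix $0<\eta<\min\{t,\,N\delta^2,\,2^{-K-1}\tau^2\}$, and let $\eta_k=2^{-k}\eta$ and $\tau_k=(\tau^2-\eta_k^2)^{1/2}$. Note that $\tau_k^2\ge\tau^2/2$. The dictionary $\D$ consists of $\D_0$, the unit vectors
\[
g_*=\frac{y-d}{\kappa},\qquad g_\pm=y-\delta n\pm\beta q,\qquad h_k=y+\eta_ke_0+\tau_ke_k\quad(k\ge1),
\]
and their negatives. Looking in turn at the coordinates along $e_k$ $(k\ge1)$, along $e_0$, and along $p,q$ shows that these vectors are independent modulo $V$. Greedy maximizers always exist, since for every vector $r$ we have $\ip{r}{h_k}\to\ip ry$ and $|\ip ry|\le\max_{g\in\D_0}\ip rg$.

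\smallskip
\noindent\emph{Step 2: the scores.}
Normalize by $Z_m=z_m/P_\alpha$ and $\omega_m=w_m/P_\alpha$. By \eqref{eq:w},
\begin{equation}\label{eq:omega}
(2^\alpha-1)^{-(m-1)}\le\omega_m\le1 .
\end{equation}
Consider a vector
\begin{equation}\label{eq:state}
Z=vn+uq+se_0-\sum_{k\ge1}a_k\tau_ke_k,\qquad 0<s\le t\le v,
\end{equation}
with finitely many nonzero $a_k$. Using $1-tN=2t$, we find
\begin{align*}
|\ip Zg|&\le v\quad(g\in\D_0), & \ip{Z}{g_*}&=\frac t\kappa(2v-u-s),\\
\ip{Z}{g_\pm}&=(1-N\delta)v\pm\beta u, & \ip{Z}{h_k}&=v+\eta_ks-a_k\tau_k^2 .
\end{align*}
Put $E=\beta|u|-N\delta v$. By \eqref{eq:B} and $N\delta\le1/4$,
\[
|\ip Z{g_*}|\le v/2+\tau|u|/4<v+E .
\]
So the largest score among $\pm g_*,\pm g_+,\pm g_-$ is $v+E$. Among these six atoms it is attained only by $g_+$ if $u>0$, and only by $g_-$ if $u<0$.

Selecting $g_\pm$ at step $m$ adds $\omega_m(\delta,\mp\beta)$ to $(v,u)$. Selecting $h_k$ adds $\omega_m(-\eta_k,1)$ to $(s,a_k)$. The other coordinates do not change.

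\smallskip
\noindent\emph{Step 3: the first $K+1$ iterations.}
We have $\ip y{g_*}=\kappa>m_0\ge\|y\|^2$, while $\ip y{g_\pm}=\|y\|^2-\delta>0$ and $\ip y{h_k}=\|y\|^2$. Therefore $g_1=g_*$ and $Z_1=r_1=d$. This is \eqref{eq:state} with $v=u=s=t$ and all $a_k=0$.

Starting from $Z_1$, apply the $K$ atoms $g_+,g_-,\dots,g_+,g_-$ with the weights $\omega_2,\dots,\omega_{K+1}$. Let $v_i,u_i,E_i$ be the values after $i$ of these updates. We claim that, for $\alpha$ close to $1$,
\begin{equation}\label{eq:strict}
(-1)^iu_i>0\ \text{ and }\ E_i>\eta\quad(0\le i<K),\qquad E_K<0,\qquad v_K>1 .
\end{equation}
These are finitely many strict inequalities, and the weights tend to $1$ as $\alpha\downarrow1$ by \eqref{eq:omega}. It thus suffices to check them with all weights equal to $1$. Then $v_i=t+i\delta$, with $u_i=t$ for even $i$ and $u_i=t-\beta<0$ for odd $i$. By \eqref{eq:delta},
\[
E_i=N\delta^2(K-1-i)\quad(i\text{ even}),\qquad E_i\ge\beta(\beta-2t)\ge\tau^2/2\quad(i\text{ odd},\ i<K).
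\]
Moreover $v_K>\beta t/(N\delta)>\tau t/(N\delta_0)=1$. This proves the claim.

Fix $\alpha_0>1$ such that $2^{\alpha_0}\le3$ and \eqref{eq:strict} holds for $1<\alpha\le\alpha_0$, and let $\alpha$ be in this range. While all $a_k$ vanish, the atoms of $\D_0$ and the $\pm h_k$ have scores at most $v+\eta$. By Step 2 and \eqref{eq:strict}, the alternating sequence is therefore the only possible choice of $g_2,\dots,g_{K+1}$.

\smallskip
\noindent\emph{Step 4: all later iterations.}
We show that $g_{K+1+k}=h_k$ for all $k\ge1$. Suppose that this holds for $1\le k\le\ell$, where $\ell\ge0$. Then $Z_{K+1+\ell}$ has the form \eqref{eq:state} with $v=v_K>1$, $E=E_K<0$ and $s>t-\eta>0$. For $k\le\ell$ we have $a_k=\omega_{K+1+k}\in[2^{-K-k},1]$, so
\[
\eta_ks<2^{-K-k-1}\tau^2\le a_k\tau_k^2\le1<v .
\]
Thus each $h_k$ already used has its score in $(0,v)$. The atoms of $\D_0$ and $\pm g_*,\pm g_+,\pm g_-$ have scores at most $v$, and every $-h_k$ has a negative score. For $k>\ell$, the score of $h_k$ is $v+\eta_ks>v$, which is strictly decreasing in $k$. Hence $h_{\ell+1}$ is selected.

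\smallskip
\noindent\emph{Step 5: the size of the residual.}
The coordinates along $e_1,e_2,\dots$ give, for all $m\ge1$,
\[
\|Z_m\|^2\ge\sum_{j=K+2}^m\omega_j^2\tau_{j-K-1}^2\ge\tau^2\sum_{j\le m}\omega_j^2-(K+2).
\]
The component along $n$ gives $\|Z_m\|\ge t$. With $C_1=\sqrt{K+2}$ and $C_2=1+C_1/t$, it follows that
\[
\tau S_m\le\|z_m\|+C_1P_\alpha\le C_2\|z_m\| .
\]
Recall that $r_m=z_m/Q_m$ and $S_m\ge\sqrt{Q_m}\,\sigma_\alpha$. If $Q_m\le C_2^{-2}$, we obtain $\|r_m\|\ge\tau\sigma_\alpha/(C_2\sqrt{Q_m})\ge\tau\sigma_\alpha$. If $Q_m>C_2^{-2}$, we obtain $\|r_m\|\ge\tau\sigma_\alpha-C_1C_2^2P_\alpha$.

For the finite version, choose $M$ with $\sum_{k>M}\lambda_k\le P_\alpha$ and discard the atoms $\pm h_k$ with $k>M$. The first $M$ iterations are unchanged, and the remaining ones move the residual by at most $2P_\alpha$ in total. So (ii) holds for $\alpha\le\alpha_0$ whenever $C\ge C_1C_2^2+2$. If also $C\ge1/P_{\alpha_0}$, the bound is trivial for $\alpha>\alpha_0$.

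The last assertion follows from (i), (ii) and \eqref{eq:asym}.
\end{proof}

\begin{Example}[Orthogonal sparse targets]
Let $y$ be the average of $s\ge2$ orthonormal atoms. Then $\tau^2=1-1/s$. Since $s$ is arbitrary, the supremum of $\|r_\infty\|$ over all dictionaries, all targets in their convex hulls and all runs is $(1+o(1))\sigma_\alpha$ as $\alpha\downarrow1$.
\end{Example}

\subsection{The role of the dimension}

The construction above uses a new direction at almost every step. The next result shows that the exponent $\theta$ requires neither many dimensions nor many atoms.

\begin{theorem}\label{thm:dim}
\leavevmode
\begin{enumerate}
\item[(i)] If $\D$ spans a plane and $y\in\conv\D$, then every run satisfies $\|r_\infty\|\le2P_\alpha$.
\item[(ii)] Let $(\D_0,y)$ be a sparse model in which $y$ is not the midpoint of two atoms. There are $c>0$ and $N_0$, depending only on the model, with the following property. For each $\alpha>1$ there is a dictionary $\D\supset\D_0$ in $V\oplus\R$, with at most $N_0$ atoms, for which $y$ still has atomic norm one and every run satisfies
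\[
\inf_{m\ge1}\|r_m\|\ge c\,P_\alpha^\theta .
\]
\end{enumerate}
In particular, (ii) applies to \eqref{eq:model} in $\R^3$ for all $b$ and $\mu$. It fails for every exponent smaller than $\theta$.
\end{theorem}

\begin{proof}
\textbf{The plane.} We exhibit an invariant polygon, following the general approach of \cite{Adler}. Any finite part of a run is also part of a run for a finite subdictionary that spans the plane and has $y$ in its convex hull. It is therefore enough to prove $\|z_m\|\le2P_\alpha$ for finite $\D$.

The vector $z_{m-1}$ lies in the cone of two consecutive atoms on the unit circle, and $g_m$ is an atom nearest to it in angle. So $z_{m-1}=sg_m+s'g'$ with $s,s'\ge0$, where $g'$ is a neighbor of $g_m$. The greedy rule gives
\[
0\le\ip{z_{m-1}}{g_m-g'}=(s-s')(1-\ip{g_m}{g'}),
\]
so $s\ge s'$. As $[g_m,g']$ is an edge of $\conv\D$, we have $\|z_{m-1}\|_{\mathcal A}=s+s'$. By \eqref{eq:rec},
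\[
\|z_m\|_{\mathcal A}\le|s-w_m|+s'+w_m\le\max\{\|z_{m-1}\|_{\mathcal A},\,2w_m\}.
\]
Since $\|z_1\|_{\mathcal A}\le2P_\alpha$ and $w_m\le P_\alpha$, we get $\|z_m\|\le\|z_m\|_{\mathcal A}\le2P_\alpha$ for all $m$.

\medskip
\noindent\textbf{One additional dimension.} We place new atoms just below a tilted supporting hyperplane at $y$. We then show that they keep being selected until the error normal to that hyperplane is large.

\smallskip
\noindent\emph{Step 1: constants.}
Let $p$ be a unit vector orthogonal to $V$, and put
\[
n=\frac{\nu+p}{\|\nu+p\|},\qquad a=\ip ny\in(0,1),\qquad R=\sqrt{1-a^2},\qquad F=\{g\in\D_0:\ip\nu g=1\}.
\]
The set $F$ is nonempty by \eqref{eq:nu}. Let $\Pi$ be the orthogonal projection onto $n^\perp$. It is injective on $V$. We have $\ip ng=a$ and $\|\Pi g\|=R$ for $g\in F$, while $\|\Pi y\|<R$. Set $c_1=(R-\|\Pi y\|)/2$ and $L=4/c_1\ge8$. Let $\Gamma$ be the minimum of
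\begin{equation}\label{eq:Gamma}
\|\Pi(sg+y-g-s'g')\|+\|\Pi(s'g'+y-g'-s''g'')\|
\end{equation}
over $g,g',g''\in F$ and $s,s',s''\in[0,L/R]$.

We claim that $\Gamma>0$. If \eqref{eq:Gamma} vanishes, so do the two vectors to which $\Pi$ is applied. Pairing them with $\nu$ gives $s=s'=s''$, and so
\[
y-g=s(g'-g),\qquad y-g'=s(g''-g').
\]
Since $\|y\|<1$, both $g$ and $g''$ differ from $g'$ and lie on the line through $y$ and $g'$. A line meets the unit sphere at most twice, so $g''=g$. Adding the two identities gives $2y=g+g'$, which was excluded.

We may therefore fix $0<\gamma\le\min\{c_1,1/3\}$ and $\alpha_0\in(1,2]$ such that, for $1<\alpha\le\alpha_0$,
\begin{equation}\label{eq:small}
4\sqrt{2\gamma L(L+1)/R}+2(2^\alpha-2)L<\Gamma,\qquad (2^\alpha-1)^2(L^2-2)\le L^2 .
\end{equation}
Fix a finite set $\Xi$ of unit vectors in $n^\perp$ with $\max_{\xi\in\Xi}\ip u\xi\ge(1-\gamma)\|u\|$ for all $u\in n^\perp$.

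\smallskip
\noindent\emph{Step 2: the dictionary.}
For $1<\alpha\le\alpha_0$, let $M=\lceil2^{1/(\alpha-1)}\rceil$ and $\delta=\sqrt{\lambda_M}$. After decreasing $\alpha_0$, we may assume that $\delta\le a(1-\|y\|)$ and that $\ip ng\le a-\delta$ on $\D_0\setminus F$. Define
\[
\D=\D_0\cup\Bigl\{\pm\Bigl((a-\delta)n+\sqrt{1-(a-\delta)^2}\;\xi\Bigr):\xi\in\Xi\Bigr\}.
\]
Then $\ip ng\le a-\delta$ on $\D\setminus F$. In particular, $y$ still has atomic norm one.

Put $v_j=\ip n{z_j}$. As $0\le\ip y{g_1}\le\|y\|$, we have $v_1\ge a(1-\|y\|)P_\alpha\ge\delta w_1$. By \eqref{eq:rec}, the sequence $(v_j)$ is nondecreasing and
\begin{equation}\label{eq:v}
v_m\ge\delta\sum_{j\in J,\ j\le m}w_j,\qquad J=\{1\}\cup\{j\ge2:g_j\notin F\}.
\end{equation}

\smallskip
\noindent\emph{Step 3: if $\delta v_m\le\gamma w_m$, then $v_m\ge\delta Q_m/3$.}
Let $2\le j\le m$ and $U_j=\Pi z_{j-1}/w_j$. Comparing $g_j$ with the best new atom gives
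\[
av_{j-1}+w_j\ip{U_j}{g_j}\ge\ip{z_{j-1}}{g_j}\ge(a-\delta)v_{j-1}+(R-\gamma)w_j\|U_j\| .
\]
By monotonicity, $\delta v_{j-1}\le\delta v_m\le\gamma w_m\le\gamma w_j$. Hence
\begin{equation}\label{eq:align}
\ip{U_j}{g_j}\ge(R-\gamma)\|U_j\|-\gamma ,
\end{equation}
and consequently
\[
\|U_j+\Pi(y-g_j)\|^2\le\|U_j\|^2-2c_1\|U_j\|+6 .
\]
By convexity, the right side is at most $L^2-2$ when $\|U_j\|\le L$. Now $\|U_2\|\le2^\alpha-1\le L$ and
\[
U_{j+1}=\frac{w_j}{w_{j+1}}\bigl(U_j+\Pi(y-g_j)\bigr).
\]
So \eqref{eq:w}, \eqref{eq:small} and induction give $\|U_j\|\le L$ for $2\le j\le m$, and
\begin{equation}\label{eq:drift}
\|U_j+\Pi(y-g_j)-U_{j+1}\|\le(2^\alpha-2)L\qquad(2\le j<m).
\end{equation}
If $g_j\in F$, put $s_j=\|U_j\|/R\in[0,L/R]$. By \eqref{eq:align},
\begin{equation}\label{eq:near}
\|U_j-s_j\Pi g_j\|^2=2s_j\bigl(R\|U_j\|-\ip{U_j}{g_j}\bigr)\le2\gamma L(L+1)/R .
\end{equation}
Suppose that three consecutive atoms among $g_2,\dots,g_m$ belong to $F$. Insert them, with their numbers $s_j$, in \eqref{eq:Gamma}. By \eqref{eq:drift}, \eqref{eq:near} and \eqref{eq:small}, the result is less than $\Gamma$, a contradiction.

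Thus every index up to $m$ is of the form $j$, $j+1$ or $j+2$ with $j\in J$. The weights are nonincreasing, so the sum in \eqref{eq:v} is at least $Q_m/3$.

\smallskip
\noindent\emph{Step 4: conclusion.}
Let $m\le M$. If Step 3 does not apply, then $v_m>\gamma\lambda_mQ_m/\delta\ge\gamma\delta Q_m$. In both cases $v_m\ge\gamma\delta Q_m$, so $\|r_m\|\ge\gamma\delta$. For $m>M$ we have $\|r_m\|\ge v_m\ge v_M\ge\gamma\delta Q_M$. Therefore
\[
\inf_{m\ge1}\|r_m\|\ge\gamma\sqrt{\lambda_M}\,Q_M .
\]
Write $\eps=\alpha-1\le1$. From $2^{1/\eps}\le M\le2^{1+1/\eps}$ and \eqref{eq:Q} we get $\lambda_M\ge2^{-1/\eps}/8$ and $\log Q_M\ge-1/(2\eps)-O(1)$. The last display is thus at least a constant times $(2e)^{-1/(2\eps)}=e^{-\theta/\eps}$, which is comparable to $P_\alpha^\theta$ by \eqref{eq:Q} with $k=1$.

For $\alpha>\alpha_0$, take $\D=\D_0$ and argue as in \cite{Berna}. The sequence $\ip\nu{z_m}$ is nondecreasing, so
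\[
\|\nu\|\,\|r_m\|\ge\ip{\nu}{z_1}\ge(1-\|y\|)P_\alpha\ge(1-\|y\|)P_{\alpha_0}P_\alpha^\theta .
\]
This proves (ii). Theorem~\ref{thm:main}(i) and \eqref{eq:asym} rule out any smaller exponent.
\end{proof}

\subsection{The exact floor for two atoms}

We return to the dictionary $\{\pm x_1,\pm x_2\}$. Put $T_m=\sum_{k>m}w_k$ for $m\ge0$, and let $I_m=[-bT_m,(1-b)T_m]$.

\begin{theorem}\label{thm:two}
In the model \eqref{eq:model}, with $\Lambda_\alpha$ as in \eqref{eq:berna}, every run over $\D_0$ satisfies
\[
\|r_\infty\|^2=\Lambda_\alpha^2+2(1-\mu)\Delta^2,
\]
where $\Delta$ is given as follows.
\begin{enumerate}
\item[(i)] If $1<\alpha\le2$, then
\[
\Delta=\max\Bigl\{0,\ \frac{P_\alpha}{2^\alpha-1}+\frac{b(1-\mu)P_\alpha}{2}-b\Bigr\},
\]
and $\inf_{m\ge1}\|r_m\|=\min\{b\sqrt{1-\mu^2},\,\|r_\infty\|\}$. In particular, equality holds in \eqref{eq:berna} if and only if
\[
b\ge\frac{2P_\alpha}{(2^\alpha-1)\bigl(2-(1-\mu)P_\alpha\bigr)} .
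\]
\item[(ii)] For every $\alpha>1$, the first $M=\lceil(\alpha-1)/b\rceil$ iterations determine $\Delta$:
\[
\Delta=\dist(t_M,I_M),\qquad\text{where } t_m=\frac{\ip{z_m}{x_2-x_1}}{2(1-\mu)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The numbers $\ip y{x_1}$ and $\ip y{x_2}$ have sum $1+\mu>0$ and difference $(1-2b)(1-\mu)>0$. So $g_1=x_1$ and $r_1=b(x_2-\mu x_1)$. This gives the case $m=1$ of
\begin{equation}\label{eq:form}
z_m=\frac{b(1-\mu)P_\alpha}{2}(x_1+x_2)+t_m(x_2-x_1),\qquad t_1=\frac{b(1+\mu)P_\alpha}{2}.
\end{equation}
If $z_{m-1}$ has this form, the scores of $x_1$ and $x_2$ have a positive sum, so the larger of them exceeds the scores of $-x_1$ and $-x_2$. Hence \eqref{eq:form} holds for all $m$, and each step $m\ge2$ is of one of two kinds:
\begin{align*}
g_m&=x_2, & t_{m-1}&\ge0, & t_m&=t_{m-1}-(1-b)w_m;\\
g_m&=x_1, & t_{m-1}&\le0, & t_m&=t_{m-1}+bw_m .
\end{align*}
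The two terms in \eqref{eq:form} are orthogonal, so
\begin{equation}\label{eq:norm}
Q_m^2\|r_m\|^2=\Lambda_\alpha^2+2(1-\mu)t_m^2 .
\end{equation}
It remains to compute $\Delta=\lim|t_m|=\lim\dist(t_m,I_m)$. We compare each weight with the remaining tail, as in Kakeya's criterion for subsums of a series \cite{Kakeya}. Two facts are needed.
\begin{enumerate}
\item[(a)] If $t_{m-1}\notin I_{m-1}$, then $t_m$ lies on the same side of $I_m$, at the same distance. Indeed, the sign of $t_{m-1}$ forces the choice of atom, and then $t_{m-1}$ and the nearer endpoint move by the same amount.
\item[(b)] Let $t_{m-1}\in I_{m-1}$. If $g_m=x_2$, then $-(1-b)w_m\le t_m\le(1-b)T_m$, so $t_m\in I_m$ provided $w_m\le bT_{m-1}$. If $g_m=x_1$, then $-bT_m\le t_m\le bw_m$, so $t_m\in I_m$ provided $w_m\le(1-b)T_{m-1}$.
\end{enumerate}
By Lemma~\ref{lem:weights}, $w_m\le bT_{m-1}$ for $m>M$. Since $b<1-b$, the distance $\dist(t_m,I_m)$ is constant for $m\ge M$. This proves (ii).

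\medskip
\noindent\textbf{The range $1<\alpha\le2$.} Now Lemma~\ref{lem:weights} gives $w_m\le T_{m-1}/(m+1)$. In particular $P_\alpha\le1/2$, and $0<t_1<bP_\alpha<(1-b)T_1$. Thus $g_2=x_2$, $t_2<(1-b)T_2$, and
\[
-bT_2-t_2=w_2-t_1-bT_1=\frac{P_\alpha}{2^\alpha-1}+\frac{b(1-\mu)P_\alpha}{2}-b .
\]
If this number is positive, it equals $\Delta$ by (a). In that case $|t_m|$ decreases for $m\ge2$, and so does $\|r_m\|$ by \eqref{eq:norm}. The formula for the infimum follows from $\|r_1\|=b\sqrt{1-\mu^2}$.

Otherwise $t_2\in I_2$, and we check the condition in (b) for every $m\ge3$. For $g_m=x_1$ it holds because $1-b>1/2$. If $g_m=x_2$, then
\[
0\le t_{m-1}\le t_1-(1-b)w_2+b\sum_{k=3}^{m-1}w_k\le bQ_{m-1}-w_2 .
\]
By \eqref{eq:w}, $Q_{m-1}\le3w_2+(m-2)w_2=(m+1)w_2$. Hence $b\ge1/(m+1)\ge w_m/T_{m-1}$, as required. So $t_m\in I_m$ for all $m$, and $\Delta=0$. By \eqref{eq:norm}, $\inf_{m\ge1}\|r_m\|=\|r_\infty\|=\Lambda_\alpha$.

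Finally, $\Lambda_\alpha<b\sqrt{1-\mu^2}$ in all cases. Equality in \eqref{eq:berna} is therefore equivalent to $\Delta=0$.
\end{proof}

\begin{Example}[Quadratic decay]
Let $\alpha=2$, so that $P_2=1/2$. Then \eqref{eq:berna} is an equality exactly when $b\ge2/(9+3\mu)$. This includes the value $b=1/4$ used in the experiments of \cite{Berna}, for every $\mu\ge0$. As $b\to0$, on the other hand, $\Lambda_2\to0$ while $\|r_\infty\|\to\sqrt{2(1-\mu)}/6$.

The statement of \cite[Theorem 2.1]{Berna} also includes the linearized lower bound $bP_\alpha(1-3\mu/4)/\sqrt2$ for $0\le\mu\le1/2$. This does not hold on the whole interval. For $\alpha=2$, $b=1/4$ and $\mu=1/2$ it equals $5/(64\sqrt2)=0.0552\ldots$, whereas the infimum is $\sqrt3/32=0.0541\ldots$ The bound \eqref{eq:berna} is not affected.
\end{Example}

\section{Relation to other greedy learning methods}\label{sec:rel}

\paragraph{\textit{Frank--Wolfe methods.}}
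From its second step on, PRGA is the Frank--Wolfe algorithm for $\frac12\|y-f\|^2$ on $\conv\D$, with prescribed steps. Harks \cite{Harks2} gives upper and lower bounds for nonsummable schedules on a fixed polytope. His upper bounds use a weighted perceptron cycling theorem (see \cite[Theorem 3]{Harks2} and \cite{Harks1}). A special case reads as follows. Let $U$ be a finite subset of a Euclidean space with $0\in\conv U$. If $z_{k+1}=z_k+w_ku_k$, where $0\le w_k\le W$ and $u_k$ minimizes $\ip{z_k}{u}$ over $U$, then $\sup_k\|z_k\|\le C_U(W+\|z_0\|)$.

Applied to \eqref{eq:rec} with $U=y-\D$, this gives $\|r_\infty\|\le C(\D,y)P_\alpha$ for each fixed finite dictionary and each $y\in\conv\D$. A floor of order $P_\alpha^\theta$ for all $\alpha$ therefore requires either an infinite dictionary, as in Theorem~\ref{thm:main}(ii), or a dictionary that varies with $\alpha$, as in Theorem~\ref{thm:dim}(ii). Our proofs do not use the cycling theorem.

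\paragraph{\textit{Greedy approximation and herding.}}
The factor $1-\|y\|^2$ is familiar from the estimates of Maurey, Jones and Barron; see \cite{Barron}. Orthogonal directions are the usual source of lower bounds at a fixed iteration count, as in \cite{Jaggi} and \cite[Proposition 5.3]{BG}. For herding, which corresponds to $\alpha=1$ \cite{BLO}, Gr\"unew\"alder \cite[Section 6]{Gr} constructs an infinite-dimensional example with slow convergence. In those constructions the target is part of the design. In Theorem~\ref{thm:main} the sparse target is prescribed, its own atoms are available at every step, and the leading constant is attained.

\paragraph{\textit{Error diffusion.}}
With constant weights, \eqref{eq:rec} is a case of the greedy error diffusion dynamics, for which Adler et al.\ \cite{Adler} construct bounded convex invariant regions for each polytope. Theorem~\ref{thm:dim}(i) uses an explicit region of this kind, whose size is uniform over symmetric polygons inscribed in the circle.

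\section{Discussion and implications}\label{sec:disc}

\paragraph{\textit{Two sources of stagnation.}}
By \eqref{eq:rec},
\[
r_\infty=w_1r_1+\sum_{m\ge2}w_m(y-g_m).
\]
The bound \eqref{eq:berna} measures the trace left by the first term, whose weight is $P_\alpha=\max_mw_m$. The later steps also leave errors that are never averaged out, and these can add up in squares to order $\sigma_\alpha$. The proof of Lemma~\ref{lem:asym} shows that the main contribution comes from the iterations with $(\alpha-1)\log m$ close to $\log2$. For $\alpha$ near $1$, the worst floor is thus created very late in the run.

\paragraph{\textit{What remains open.}}
In a fixed dimension $d\ge3$, the largest floor for the target \eqref{eq:model} lies between $cP_\alpha^\theta$ and $C(\alpha-1)^{-1/4}P_\alpha^\theta$ for $1<\alpha\le2$. We do not determine the factor within this range. The finite dictionaries that attain the sharp constant in Theorem~\ref{thm:main} have a dimension that grows as $\alpha\downarrow1$.

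\section{Conclusion}

The product $P_\alpha$ is the scale of the worst stagnation in the plane, and for two atoms the floor can be computed exactly. From dimension three on, unused features can raise the floor of the same target to $P_\alpha^{(1+\log2)/2+o(1)}$, and no further. When the dimension is unrestricted, the largest floor of any sparse model is $\sqrt{1-\|y\|^2}\,\sigma_\alpha$, up to an error of order $P_\alpha$.

\appendix
\section{Auxiliary results on the weights and the infinite product}

\begin{Lemma}\label{lem:weights}
For $\alpha>1$ and $m\ge1$, the inequalities \eqref{eq:w} hold, $w_2=P_\alpha/(2^\alpha-1)$, and
\[
\sum_{k\ge m}w_k\ge\frac{m}{\alpha-1}\,w_m .
\]
If $\alpha\le2$, then also $\sum_{k\ge m}w_k\ge(m+1)w_m$.
\end{Lemma}

\begin{proof}
From the definition,
\[
\frac{w_m}{w_{m+1}}=\Bigl(1+\frac1m\Bigr)^\alpha-\Bigl(\frac1m\Bigr)^\alpha .
\]
The function $(1+x)^\alpha-x^\alpha$ increases on $[0,1]$ from $1$ to $2^\alpha-1$. This gives the first part of \eqref{eq:w} and the value of $w_2$. The ratio $S_m^2/Q_m$ is the mean of $w_1,\dots,w_m$ with weights $w_1,\dots,w_m$. It is therefore nonincreasing in $m$, and its limit is $\sigma_\alpha^2$. This gives the second part.

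Since $Q_k$ increases,
\[
\sum_{k\ge m}\frac{w_k}{w_m}\ge\sum_{k\ge m}\Bigl(\frac mk\Bigr)^\alpha\ge\int_m^\infty\Bigl(\frac mx\Bigr)^\alpha dx=\frac m{\alpha-1}.
\]
Finally, $w_k/w_{k+1}$ increases with $\alpha$, so it is at most $(k+2)/k$ when $\alpha\le2$. Hence $w_k/w_m\ge m(m+1)/(k(k+1))$ for $k\ge m$, and these lower bounds sum to $m+1$.
\end{proof}

\begin{Lemma}\label{lem:asym}
Let $\eps=\alpha-1$. Uniformly for $0<\eps\le1$ and $k\ge1$,
\begin{equation}\label{eq:Q}
\log Q_k=-\frac{k^{-\eps}}{\eps}+O\Bigl(\frac1k\Bigr).
\end{equation}
As $\eps\to0$, we have $P_\alpha\sim e^{-1/\eps}$ and $\sigma_\alpha^2\sim\sqrt{\pi/(8\eps)}\,(2e)^{-1/\eps}$. In particular, \eqref{eq:asym} holds.
\end{Lemma}

\begin{proof}
For $j\ge2$ we have $\log(1-j^{-\alpha})=-j^{-\alpha}+O(j^{-2})$. The sum $\sum_{j>k}j^{-\alpha}$ differs from $\int_k^\infty x^{-\alpha}dx=k^{-\eps}/\eps$ by at most $1/k$. This proves \eqref{eq:Q}. It follows that
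\[
\log P_\alpha+\frac1\eps=\sum_{j=2}^k\log(1-j^{-\alpha})+\frac{1-k^{-\eps}}{\eps}+O\Bigl(\frac1k\Bigr).
\]
For fixed $k$, the first two terms on the right tend to $-\log k$ and $\log k$ as $\eps\to0$. As $k$ is arbitrary, $P_\alpha\sim e^{-1/\eps}$.

Let $\Phi(x)=x^{-2\alpha}\exp(-2x^{-\eps}/\eps)$ and $X=1/\eps$. The substitution $s=2Xx^{-\eps}$ gives
\[
I:=\int_1^\infty\Phi(x)\,dx=X(2X)^{-X-2}\int_0^{2X}s^{X+1}e^{-s}\,ds .
\]
The gamma distribution with density proportional to $s^{X+1}e^{-s}$ has mean and variance $X+2$. By Chebyshev's inequality, the last integral is asymptotic to the integral over $(0,\infty)$. Stirling's formula then yields
\[
I\sim X(2X)^{-X-2}\cdot X\sqrt{2\pi X}\,(X/e)^X=\sqrt{\pi X/8}\;(2e)^{-X}.
\]
Since $|(\log\Phi)'(x)|\le4/x$ for $x\ge1$, \eqref{eq:Q} implies $w_k^2=e^{O(1/k)}\int_k^{k+1}\Phi$, uniformly in $\eps$. For fixed $k_0$, the terms with $k<k_0$ contribute $O(k_0P_\alpha^2)$ to both $\sigma_\alpha^2$ and $I$. This is $o(I)$ because $2e<e^2$. Hence every limit point of $\sigma_\alpha^2/I$ is $e^{O(1/k_0)}$, and letting $k_0\to\infty$ completes the proof.
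\end{proof}

\end{document}
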